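\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,hyperref}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\Rad{\mathcal{R}^{\mathrm{ad}}}
\def\Rloc{\mathcal{R}^{\mathrm{loc}}}
\def\sA{\mathsf{A}}
\def\sL{\mathsf{L}}
\def\sU{\mathsf{U}}
\def\sW{\mathsf{W}}
\def\sZ{\mathsf{Z}}
\newcommand{\vn}[2]{\|#1\|_{\operatorname{vec}(#2)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\svt}{svt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Square-Root Law for Entry-wise Error\\ in Robust Matrix Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
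A low-rank $n\times n$ matrix is observed with Gaussian noise of level $\sigma$, and a fraction $p$ of each row and column is replaced by outliers. Deterministic analyses of this problem allow the outliers to be chosen after the noise. We ask what this freedom costs when every entry is to be recovered. For matrices with leverage scores at most $\kappa/n$, the minimax entry-wise error is $\sigma\kappa^{3/4}\sqrt p$, up to a factor $\log^{1/4}(1/p)$. When each outlier depends only on the noise in its own entry, the outliers contribute only $\sigma\kappa p$, up to a logarithm. For bounded $\kappa$ we find the minimax error in every entry-wise $q$-norm, again up to logarithms: the two models agree for $q\le4$ and separate polynomially for $q>4$. The upper bounds are attained efficiently and assume nothing about the singular values. Whenever the square-root rate is below the noise level, it is attained by the usual combination of $\ell_1$ and trace norm penalties.
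\end{abstract}

\section{Introduction}

This work concerns the accuracy of individual entries in sparse plus low-rank decompositions. We observe
\[
\begin{array}{ccccccc}
Y&=&L&+&S&+&Z\\
&&\text{\scriptsize(low-rank)}&&\text{\scriptsize(outliers)}&&\text{\scriptsize(Gaussian noise)}
\end{array}
\]
and wish to estimate $L$. When the rows are individuals and the columns are measurements, a small average error is often not enough: one wants a guarantee for each individual.

\citet{HKZ} analyze this model through two quantities. The first, $\alpha$, counts the outliers in the worst row or column, and the second, $\beta$, measures the coherence of $L$. They show that projecting onto the support of $S$ and then onto the tangent space at $L$ contracts the entry-wise $\infty$-norm by the factor $\alpha\beta$. Their argument is deterministic, so it remains valid if $S$ is chosen after seeing $Z$. It is natural to expect from this contraction that the outliers move each entry of a good estimate by about $\sigma\alpha\beta$. Their error bounds, however, are stated in other norms, and the only control on the largest entry comes from an added box constraint. Is $\sigma\alpha\beta$ the true entry-wise cost of the outliers?

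We show that the answer depends on whether an outlier may use the noise in \emph{other} entries. If it may not, the answer is yes. If it may, the cost is the much larger quantity $\sigma\kappa^{1/4}\sqrt{\alpha\beta}$, where $\beta\asymp\kappa/n$, and no estimator avoids it.

Here is the mechanism, informally. Let $L=\theta uv^\top$. With $d$ outliers per row and column, an adversary can undetectably rotate $v$ by an angle $\sigma d/\theta$. Suppose it rotates $v$ toward the noise in the first row, a vector of length $\sigma\sqrt n$. Part of that noise now looks like signal, and the apparent value of $\theta u_1$ moves by $\sigma^2d\sqrt n/\theta$. If $u_1=v_1=\sqrt{\kappa/n}$ and $\theta^2\asymp\sigma^2nd/\sqrt\kappa$, this reverses the sign of the first row, and with it the entry $L_{11}\asymp\sigma\kappa^{3/4}\sqrt{d/n}$. The damage is done by outliers in the other rows. We prove that this attack works and that it is essentially the worst one.

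\subsection{Related work}

Deterministic recovery conditions originate with \citet{CSPW}, and random supports were treated by \citet{CLMW}. We use the regularized program and the $\sharp$ norm of \citet{HKZ}. For noisy data, \citet{ANW} obtain Frobenius bounds under a constraint on the largest entry of $L$, and \citet{SX} obtain errors linear in the fraction of outliers under Huber's contamination model.

Two entry-wise results are closest to ours. \citet{NNSAJ} allow arbitrary outliers. They require the noise entries to be smaller than $\sigma_{\min}(L)/(100n)$, their entry-wise bound is no smaller than the largest noise entry, and they leave random noise as an open problem. \citet{CFMY} prove that the regularized program has entry-wise error $O(\sigma\sqrt{(\log n)/n})$. They assume outliers with random locations and random signs, and a strong, well-conditioned signal of bounded rank. Our lower bound shows that no such conclusion holds for arbitrary outliers, even at rank one and under their condition on the signal strength. Separations between oblivious and adaptive contamination are known for other problems, notably mean testing \citep{CHLLN}.

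Several of our tools are borrowed. The series in Lemma~\ref{lem:series} follows \citet{NNSAJ}, who credit \citet{EKYY}. What we add is a bound on the products that mix noise with noise-dependent outliers. The estimator of Section~\ref{sec:cross} combines the pseudoskeleton formula \citep{GTZ} with the leave-one-out idea \citep{AFWZ}. The combination of scales in Theorem~\ref{thm:profile} is in the spirit of \citet{Lepski}. The conversion of total variation distance into contamination is standard \citep{CGR}.

\subsection{Outline}

Section~\ref{sec:results} states the results and Section~\ref{sec:prelim} collects facts about the noise. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:program} analyzes the regularized program. Section~\ref{sec:cross} analyzes a second estimator, which covers the remaining cases.

\section{Main results}\label{sec:results}

\subsection{Outlier models}

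A \emph{line} of a matrix is a row or a column. We write $\vn{M}{q}$ for the entry-wise $q$-norm, $\|M\|$ for the spectral norm, $\|M\|_*$ for the trace norm, and $\|M\|_\sharp$ for the largest $\ell_1$ norm of a line. A matrix is \emph{$\nu$-incoherent} if the orthogonal projectors onto its column and row spaces have all diagonal entries at most $\nu$.

Throughout, $L\in\R^{n\times n}$ is $\nu$-incoherent with $\nu:=\kappa/n$. Thus $r:=\rank(L)\le\kappa$, and $\kappa$ is the product of rank and coherence in the usual parametrization. The entries of $Z$ are independent $N(0,\sigma^2)$. Let $\cD$ be the event that $S$ has at most $d$ non-zero entries per line, where $d$ is an integer, and put $p:=d/n$. In the notation of \citet{HKZ}, $\alpha(1)\beta(1)\le3\kappa p$ on $\cD$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences. We always assume
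\begin{equation}\label{eq:standing}
\kappa\ge4,\qquad n\ge C,\qquad \log n\le d\le cn/\kappa .
\end{equation}
The upper bound on $d$ is the usual condition for exact recovery without noise.

We compare two kinds of outliers. Both may depend on $L$ and have any magnitude.
\begin{itemize}
\item \emph{Adaptive} outliers have an arbitrary joint distribution with $Z$.
\item \emph{Local} outliers have the form $S_{ij}=f_{ij}(Z_{ij},\omega)$, with $\omega$ independent of $Z$. This includes every fixed matrix $S$, as well as entry-wise Huber contamination.
\end{itemize}
For $1\le q\le\infty$, let $\Rad_q$ be the infimum of those $\eta$ for which some estimator $\hat L(Y)$ satisfies
\[
\Pr\bigl[\,\cD\ \text{ and }\ n^{-2/q}\vn{\hat L-L}{q}>\eta\,\bigr]\le1/4
\]
for all $\nu$-incoherent $L$ and all adaptive outliers. Define $\Rloc_q$ likewise for local outliers. Estimators may use $\sigma$, $\kappa$ and $d$. We call an estimator \emph{efficient} if it uses polynomially many (in $n$ and $\log(2+\|Y\|/\sigma)$) arithmetic steps, singular value decompositions and semidefinite programs of polynomial size.

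The bounds involve $\tau:=1+\sqrt{2\log(1/p)}$ and the two rates
\[
\eta_0:=\sqrt{\frac{\kappa(\kappa+\log n)}{n}}+\kappa p\tau,
\qquad
\eta_1:=\kappa^{3/4}\sqrt{p\tau}.
\]

\subsection{Minimax error}

Our main result is the square-root law.

\begin{theorem}\label{thm:main}
If $n\ge C\kappa^3$ and $d\ge\sqrt\kappa$, then
\[
c\,\sigma\kappa^{3/4}\sqrt{p/\tau}\ \le\ \Rad_\infty\ \le\ C\,\sigma\kappa^{3/4}\sqrt{p\tau}.
\]
The lower bound needs only~\eqref{eq:standing} and uses matrices of rank one. The upper bound is attained by an efficient estimator, with failure probability $O(1/n)$.
\end{theorem}

For local outliers, the prediction of the contraction bound is correct.

\begin{theorem}\label{thm:local}
We have $c\,\sigma\kappa p\le\Rloc_\infty\le C\sigma\eta_0$. The upper bound is attained by an efficient estimator, with failure probability $O(1/n)$.
\end{theorem}

\subsection{Recovery guarantees}

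Consider the regularized formulation, with no box constraint:
\begin{equation}\label{eq:program}
\min_{X_S,X_L}\ \frac1{2\mu}\vn{X_S+X_L-Y}{2}^2+\lambda\vn{X_S}{1}+\|X_L\|_* .
\end{equation}
The next two theorems allow adaptive outliers. Their conclusions hold on $\cD$, outside an event of probability $1/n$.

\begin{theorem}\label{thm:program}
Suppose $\eta_0+\eta_1\le c\tau$. Let $\mu:=\sigma(72\eta_0+\eta_1)/\nu$ and $\lambda:=2\sigma\tau/\mu$. Then every solution $(\hat X_S,\hat X_L)$ of~\eqref{eq:program} satisfies
\[
\rank(\hat X_L)\le r\qquad\text{and}\qquad\vn{\hat X_L-L}{\infty}\le C\sigma(\eta_0+\eta_1).
\]
\end{theorem}

After a post-processing step, the adversary can inflict the square-root error on only a few lines at once.

\begin{theorem}\label{thm:profile}
Suppose $\eta_0+\eta_1\le c\tau$. There is an efficient estimator $\check L$ with the following property. For every integer $k\ge1$ there is a set of fewer than $k$ lines outside of which
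\[
|\check L_{ij}-L_{ij}|\le C\sigma\bigl(\eta_0+\eta_1\min\{1,r/k\}^{1/4}\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:q}
Fix $\kappa$, and let $p$ be small enough and $n$ large enough in terms of $\kappa$. For all $1\le q\le\infty$, up to factors $O_\kappa(\sqrt{\log n})$,
\[
\Rloc_q\approx\sigma\bigl(n^{-1/2}+p\bigr),
\qquad
\Rad_q\approx\sigma\bigl(n^{-1/2}+p+n^{-1/q}\sqrt p\bigr).
\]
\end{corollary}

Since $n^{-1/4}\sqrt p\le n^{-1/2}+p$, the two rates agree for $q\le4$. For $q>4$ and $d\asymp\sqrt n$, they differ by the factor $n^{1/4-1/q}$.

We have not removed the logarithmic gaps. We also do not know whether the condition $n\ge C\kappa^3$ in Theorem~\ref{thm:main} is needed.

\subsection{Examples}

We ignore logarithmic factors in both examples.

\subsubsection{Few outliers}

Let $\kappa$ be bounded. As long as $d\le\sqrt n$, the root mean square error is $\sigma/\sqrt n$, as if there were no outliers. With local outliers the same is true of every entry. With adaptive outliers the worst entry has error $\sigma\sqrt{d/n}$. Thus polynomially many outliers per line, however small the exponent, already increase the entry-wise error by a polynomial factor.

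\subsubsection{Denoising fails before identifiability does}

Let $\kappa$ grow, with $n\ge C\kappa^3$. Exact recovery without noise tolerates $p\asymp1/\kappa$. With local outliers, every entry can be estimated to accuracy $o(\sigma)$ when $p\ll1/\kappa$. With adaptive outliers, this is possible only when $p\ll\kappa^{-3/2}$. At $p\asymp1/\kappa$ the worst entry has error $\sigma\kappa^{1/4}$, which exceeds the noise level.

\section{Technical preliminaries}\label{sec:prelim}

By rescaling, we take $\sigma=1$ from now on. Put
\[
t_0:=\eta_0/\nu=\sqrt{n(1+(\log n)/\kappa)}+d\tau,\qquad t_1:=\eta_1/\nu .
\]
We will use the relations
\begin{equation}\label{eq:scales}
\sqrt\nu\,t_0\ge\sqrt{\kappa+\log n},\qquad \sqrt\nu\,t_1^2=\sqrt n\,d\tau .
\end{equation}

\subsection{Norms and thresholding}

For a set of entries $\Omega$, the projector $\P_\Omega$ sets all other entries to zero. The map $\clip_s$ truncates each entry to $[-s,s]$. The map $\svt_t$ replaces each singular value $s$ by $(s-t)_+$. We use two elementary bounds: $\|M\|\le\|M\|_\sharp$ \citep{HKZ}, and
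\begin{equation}\label{eq:rowcol}
\|M\|\le b\sqrt s\quad\text{if each row has $2$-norm at most $b$ and each column has at most $s$ non-zero entries.}
\end{equation}
The latter holds because $\|Mx\|_2^2\le b^2\sum_i\sum_{j:M_{ij}\ne0}x_j^2$. Its transpose holds too.

Sans-serif letters denote symmetric dilations, such as $\sZ=\left[\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right]$. Their $2n$ indices correspond to the lines of the original matrix. The exception is $\sU:=\operatorname{diag}(U,V)\in\R^{2n\times2r}$, where $U$ and $V$ hold the singular vectors of $L$.

\subsection{Properties of the noise}

Let $Z^>$ retain the entries of $Z$ with $|Z_{ij}|>\tau$ and be zero elsewhere.

\begin{lemma}\label{lem:noise}
There is an event $\cG$ of probability at least $1-1/n$ on which $\|Z\|\le3\sqrt n$, $\|Z^>\|_\sharp\le8d$, and
\[
\|e_i^\top\sZ^k\sU\|_2\le C(3\sqrt n)^k\sqrt{(\kappa+\log n+k)/n}\qquad\text{for all $i\le2n$ and $k\ge1$.}
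\]
\end{lemma}
\begin{proof}
The first bound fails with probability at most $e^{-n/2}$ \citep{DS}. For a standard normal $g$,
\[
\mathbb E\,e^{|g|1\{|g|>\tau\}}\le1+2e^{1/2}\Pr[g>\tau-1]\le1+2p .
\]
So a given line of $Z^>$ has $\ell_1$ norm above $8d$ with probability at most $e^{2d-8d}\le n^{-6}$.

The vector $\sZ^ke_i$ lies in one of the two coordinate blocks. Its law is invariant under the orthogonal maps of that block that fix $e_i$. Hence $\sZ^ke_i=ae_i+bw$, where $|a|,|b|\le\|Z\|^k$ and $w$ is uniform on the unit sphere of a fixed subspace of dimension $n$ or $n-1$. We have $\|\sU^\top e_i\|_2\le\sqrt{\kappa/n}$. By concentration on the sphere, $\|\sU^\top w\|_2\le C\sqrt{(\kappa+s)/n}$ except with probability $e^{-s}$. Take $s=4\log n+k$ and sum over $i$ and $k$.
\end{proof}

Let $\Omega:=\supp(S)\cup\supp(Z^>)$. On $\cG\cap\cD$,
\begin{equation}\label{eq:omega}
\text{$\Omega$ has at most $9d$ entries per line},\qquad\|\P_\Omega Z\|_\sharp\le9d\tau,\qquad\vn{\P_{\Omega^c}Z}{\infty}\le\tau .
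\end{equation}
Clipping around a good estimate therefore reduces the outliers to a matrix of small $\sharp$ norm.

\begin{lemma}\label{lem:clip}
On $\cG\cap\cD$, if $\vn{X-L}{\infty}\le\varepsilon$, then
\[
X+\clip_{\varepsilon+\tau}(Y-X)=L+Z+A\qquad\text{with}\qquad\|A\|_\sharp\le18d(\varepsilon+\tau).
\]
\end{lemma}
\begin{proof}
Off $\Omega$ nothing is clipped, so $A_{ij}=0$. On $\Omega$ we have $|A_{ij}|\le2\varepsilon+\tau+|Z_{ij}|$. Apply~\eqref{eq:omega}.
\end{proof}

\section{Indistinguishable decompositions}\label{sec:lower}

\begin{lemma}\label{lem:couple}
Let $(L^+,Z^+)$ and $(L^-,Z^-)$ be defined on one probability space. For each sign, let $Z^\pm$ be a standard Gaussian matrix independent of $L^\pm$. Suppose that, with probability at least $0.9$,
\begin{enumerate}
\item both $L^+$ and $L^-$ are $\nu$-incoherent;
\item $S:=(L^-+Z^-)-(L^++Z^+)$ has at most $d$ non-zero entries per line;
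\item $n^{-2/q}\vn{L^+-L^-}{q}>2\eta$.
\end{enumerate}
Then $\Rad_q\ge\eta$. If, given $L^+$, the outliers $S$ are local with respect to $Z^+$, then $\Rloc_q\ge\eta$.
\end{lemma}
\begin{proof}
The matrix $Y=L^-+Z^-=L^++S+Z^+$ is an instance of the model given $L^-$, and also given $L^+$. With probability at least $0.9-1/4-1/4>0$, an estimator with guarantee $\eta$ would be within $\eta$ of both matrices while the three conditions hold. This contradicts the third condition.
\end{proof}

Two unit-variance normal variables with means $m$ and $m'$ can be coupled to agree except with probability $|m-m'|$. Also, since $d\ge\log n$,
\begin{equation}\label{eq:binom}
\Pr[\operatorname{Bin}(s,\delta)\ge d]\le(es\delta/d)^d\le n^{-3}\qquad\text{whenever }s\delta\le e^{-4}d .
\end{equation}

\subsection{Local outliers}

\begin{lemma}\label{lem:lower-local}
We have $\Rloc_\infty\ge c\kappa p$, and $\Rad_q\ge\Rloc_q\ge c(n^{-1/2}+p)$ for all $q$.
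\end{lemma}
\begin{proof}
Let $L^-=0$. Let $L^+$ equal $e^{-4}d/s$ on an $s\times s$ block and zero elsewhere, where $n/\kappa\le s\le n$. Couple the two observations independently in each entry. The resulting outliers are local, and~\eqref{eq:binom} gives the second condition of Lemma~\ref{lem:couple}. The choices $s=\lceil n/\kappa\rceil$ and $s=n$ give the bounds $c\kappa p$ and $cp$.

For the term $n^{-1/2}$, take $S=0$ and $L=cn^{-1/2}x\mathbf 1^\top$. Let $x$ range over at least $e^{n/8}$ sign vectors with pairwise Hamming distances at least $n/4$. The Kullback--Leibler divergences are at most $2c^2n$, so Fano's inequality gives the claim for $q=1$. The normalized norms increase with $q$.
\end{proof}

\subsection{Adaptive outliers}

\begin{lemma}\label{lem:lower-adaptive}
We have $\Rad_\infty\ge c\kappa^{3/4}\sqrt{p/\tau}$, and $\Rad_q\ge cn^{-1/q}\sqrt{p/\tau}$ for all $q$.
\end{lemma}
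\begin{proof}
Set
\[
\delta:=e^{-4}p,\qquad H:=1+\sqrt{2\log(2/\delta)},\qquad b:=\sqrt\kappa/2,\qquad a:=\sqrt{\delta b/(6H)} .
\]
Then $b\ge1$ and $H\le C\tau$. Moreover $(aH)^2\le C\sqrt p\,\tau$, so $aH\le1/12$ by~\eqref{eq:standing}. We take $L^\pm=x^\pm(y^\pm)^\top$ with
\[
x^\pm=(\pm a,\ a/b,\ \dots,\ a/b),\qquad y^\pm=(b,\ y_2^\pm,\ \dots,\ y_n^\pm).
\]
For each sign, $y_2^\pm,\dots,y_n^\pm$ will be independent and uniform on $[-1,1]$. In the first column we use the same noise for both signs, so the observations there differ only at $(1,1)$. The columns $j\ge2$ are constructed independently of one another, as follows.

\emph{The first row.} Let $y$ be uniform on $[-1,1]$ and let $g$ be an independent standard normal. The variables $ay+g$ and $-ay+g$ have the same symmetric law. Given $\pm ay+g=w$, the density of $y$ is
\[
f_\pm(y\mid w)\propto\exp(\pm awy-a^2y^2/2),\qquad|y|\le1 .
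\]
The two normalizing constants are equal by symmetry. Draw $w$ from the common law.
\begin{itemize}
\item If $|w|\le H$, set $w^+=w^-=w$. Let $y_j^\pm$ be the quantiles of $f_\pm(\cdot\mid w)$ at one uniformly random level.
\item If $|w|>H$, set $w^\pm=\pm w$. Draw $y_j^+=y_j^-$ from $f_+(\cdot\mid w)=f_-(\cdot\mid-w)$.
\end{itemize}
For each sign, $(y_j^\pm,w^\pm)$ has the law of $(y,\pm ay+g)$. We may therefore use $w^\pm$ as the $(1,j)$ entry of $L^\pm+Z^\pm$. These two entries differ with probability at most $\Pr[|g|>H-1]\le\delta$.

When $|w|\le H$, both densities are at least $1/3$ on $[-1,1]$, and $f_-\ge e^{-2aH}f_+$. Their distribution functions thus differ by at most $2aH$, and their quantiles by at most $6aH$. So in both cases
\[
|y_j^+-y_j^-|\le6aH\le1/2 .
\]

\emph{The other rows.} For $i\ge2$ we now have $|L^+_{ij}-L^-_{ij}|\le6a^2H/b=\delta$. Conditionally on the variables drawn so far, and independently over $i$, couple the standard normal variables $Z_{ij}^\pm$ so that the observations agree except with probability $\delta$. For each sign, $Z^\pm$ is then a standard Gaussian matrix independent of $L^\pm$.

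\emph{The conditions of Lemma~\ref{lem:couple}.} In each line, the number of disagreements is stochastically dominated by $1+\operatorname{Bin}(n,\delta)$. By~\eqref{eq:binom}, all lines have at most $d$ of them, except with probability $2n^{-2}$. With probability $1-e^{-cn}$, we also have $\|y^\pm\|_2^2\ge n/4$, and at least $n/3$ indices $j\ge2$ have $|y_j^+|\ge1/2$. Since $\|x^\pm\|_2^2\ge na^2/b^2$, both matrices are then $\nu$-incoherent. Finally,
\[
|L_{11}^+-L_{11}^-|=2ab\ge c\kappa^{3/4}\sqrt{p/\tau},
\]
and $|L^+_{1j}-L^-_{1j}|=a|y_j^++y_j^-|\ge a/2\ge c\sqrt{p/\tau}$ for at least $n/3$ indices $j$.
\end{proof}

For bounded $\kappa$, the non-zero singular value of $L^\pm$ has order $\sqrt{nd/\tau}$. This exceeds $\sqrt{n\log n}$ once $d\gg\tau\log n$, so the hard instances are well above the detection threshold.

\begin{remark}
Random outlier locations do not prevent the attack. Fix $\kappa$, let $p\sqrt{\log n}$ be small in terms of $\kappa$, and take $H=1+\sqrt{8\log n}$ instead. Then $aH\le1/12$ and $ab\le1/10$, and with probability $1-2n^{-3}$ every column has $|w|\le H$. Two densities $\phi_\pm$ within total variation distance $\delta$ satisfy $(1-\delta)\phi_++\delta Q_+=(1-\delta)\phi_-+\delta Q_-$ for some densities $Q_\pm$. Apply this to the conditional laws of each entry outside the first row and column. For each sign, replace that entry independently with probability $\delta$ by a draw from $Q_\pm$. The two laws of $Y$ are then within total variation distance $1/10$, almost all of it from the entry $(1,1)$. So the lower bound $c\sqrt p/\log^{1/4}n$ holds for an adversary that does not choose the locations, reads only the first row of the noise, and never corrupts that row.
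\end{remark}

\section{Analysis of regularized formulation}\label{sec:program}

Throughout this section we work on $\cG\cap\cD$. We first bound the entries of a thresholded matrix, and then treat the solutions of~\eqref{eq:program} as fixed points.

\begin{lemma}\label{lem:series}
Let $\|W\|\le t/2$, and put $h_i:=\sum_{k\ge0}t^{-k}\|e_i^\top\sW^k\sU\|_2$ for $i\le2n$. Then
\[
\bigl|[\svt_t(L+W)-L]_{ij}\bigr|\le9t\,h_i\,h_{n+j}.
\]
\end{lemma}
\begin{proof}
The dilation of $\svt_t(L+W)$ is $f(\sL+\sW)$, where $f(s)=\sign(s)(|s|-t)_+$. Let the columns of $X$ be orthonormal eigenvectors of $\sL+\sW$ for all its eigenvalues of modulus greater than $t$. Let $\Lambda$ be the diagonal matrix of these eigenvalues. Then $X-\sW X\Lambda^{-1}=\sL X\Lambda^{-1}=\sU G$ for a matrix $G$ with $\|G\|\le3/2$. Iterating gives $X=\sum_{k\ge0}\sW^k\sU G\Lambda^{-k}$. Hence
\[
f(\sL+\sW)-\sL=Xf(\Lambda)X^\top-\sL=\sum_{k,l\ge0}t^{-k-l}\,\sW^k\sU\,C_{kl}\,\sU^\top\sW^l .
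\]
Here $\sL$ has been absorbed into $C_{00}$, and $C_{kl}=t^{k+l}G\Lambda^{-k-l}f(\Lambda)G^\top$ for $k+l\ge1$. The latter matrices have norm at most $9t/4$, so their terms sum to a matrix of norm at most $3\cdot9t/4$. The left side has norm at most $3t/2$. Therefore $\|C_{00}\|\le9t$. Now bound the $(i,n+j)$ entry term by term.
\end{proof}

The next lemma holds simultaneously for all $A$, so $A$ may depend on $Z$.

\begin{lemma}\label{lem:lines}
Let $\|A\|_\sharp\le36d\tau$ and $t\ge72t_0$. There is a set $B_t$ of at most $r(t_1/t)^4$ lines, empty if $t\ge t_1$, outside of which
\[
\bigl|[\svt_t(L+Z+A)-L]_{ij}\bigr|\le C_1\nu t .
\]
Here $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $W:=Z+A$, so that $\|W\|\le36t_0\le t/2$. For $k\ge1$, write
\[
\sW^k=\sZ^k+\sA\sW^{k-1}+N_k,\qquad N_k:=\sZ(\sW^{k-1}-\sZ^{k-1}).
\]
The three terms give the coordinate-wise inequality
\begin{equation}\label{eq:h}
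h\le g+t^{-1}|\sA|h+\zeta,\qquad
g_i:=\sum_{k\ge0}t^{-k}\|e_i^\top\sZ^k\sU\|_2,\qquad
\zeta_i:=\sum_{k\ge2}t^{-k}\|e_i^\top N_k\sU\|_2,
\end{equation}
where $|\sA|$ is the entry-wise absolute value. By Lemma~\ref{lem:noise} and~\eqref{eq:scales},
\[
\|g\|_\infty\le\sqrt\nu+C\sqrt{\kappa+\log n}/t\le C\sqrt\nu .
\]
A telescoping sum gives $\|N_k\|\le3\sqrt n\,(k-1)\|A\|(t/2)^{k-2}$. Consequently
\[
\sum_{k\ge2}t^{-k}\|N_k\|\le\frac{12\sqrt n\,\|A\|}{t^2}\le432\sqrt\nu\,(t_1/t)^2=:\gamma .
\]
Since $\sU$ has $2r$ orthonormal columns, $\|\zeta\|_\infty\le\gamma$ and $\|\zeta\|_2\le\sqrt{2r}\,\gamma$.

The matrix $|\sA|/t$ is symmetric and non-negative, with row sums at most $1/2$. So $(I-|\sA|/t)^{-1}$ is non-negative and has norm at most $2$ on both $\ell_\infty$ and $\ell_2$. Applying it to~\eqref{eq:h} gives $h_i\le C\sqrt\nu+\xi_i$, where $\|\xi\|_\infty\le2\gamma$ and $\|\xi\|_2\le2\sqrt{2r}\,\gamma$.

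Let $B_t:=\{i:\xi_i>4\cdot432\sqrt\nu\}$. The first bound on $\xi$ shows that $B_t$ is empty for $t\ge t_1$, and the second bounds its size. Outside $B_t$ we have $h_i\le C\sqrt\nu$, and Lemma~\ref{lem:series} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
We have $\mu=72t_0+t_1$ and $\lambda\mu=2\tau$. The objective is a smooth convex function plus separate convex penalties, so a pair is optimal exactly when each component is optimal given the other. This means $Y-X_S=X_L+\clip_{2\tau}(Y-X_L)$ and $X_L=\svt_\mu(Y-X_S)$. The optimal matrices $X_L$ are thus the fixed points of the continuous map
\[
F(X):=\svt_\mu\bigl(X+\clip_{2\tau}(Y-X)\bigr).
\]
In particular, these fixed points form a convex set.

Let $\mathcal B:=\{X:\vn{X-L}{\infty}\le\tau\}$. By Lemma~\ref{lem:clip} with $\varepsilon=\tau$ and Lemma~\ref{lem:lines}, every $X\in\mathcal B$ satisfies
\[
\vn{F(X)-L}{\infty}\le C_1\nu\mu=C_1(72\eta_0+\eta_1)\le\tau/2 .
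\]
By Brouwer's theorem, $F$ has a fixed point in $\mathcal B$. It has none on the boundary of $\mathcal B$, and hence, by convexity, none outside $\mathcal B$. So the displayed bound applies to every solution. Moreover,
\begin{equation}\label{eq:cleaned}
Y-\hat X_S=L+Z+A\qquad\text{with}\qquad\|A\|_\sharp\le36d\tau .
\end{equation}
Since $\|Z+A\|<\mu$, Weyl's inequality gives $\rank(\hat X_L)\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $s_m:=72\cdot2^mt_0$, and let $J\ge0$ be the least integer with $s_J\ge t_1$. With $\hat X_S$ from Theorem~\ref{thm:program}, define
\[
X_m:=\svt_{s_m}(Y-\hat X_S),\qquad
\check L:=X_J+\sum_{l<J}\clip_{3C_1\nu s_l}(X_l-X_{l+1}).
\]
By~\eqref{eq:cleaned}, Lemma~\ref{lem:lines} applies at every scale. Fix $m\le J$ and an entry outside the lines in $B:=\bigcup_{m\le l\le J}B_{s_l}$. At this entry the terms with $l\ge m$ are not clipped, so together with $X_J$ they sum to $X_m$. The terms with $l<m$ contribute at most $3C_1\nu s_m$. The error is therefore at most $4C_1\nu s_m$.

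Given $k$, take the least $m\le J$ with $s_m\ge2t_1(r/k)^{1/4}$. Then $|B|\le\frac{16}{15}r(t_1/s_m)^4<k$. If there is no such $m$, take $m=J$, for which $B$ is empty. In both cases $s_m\le\max\{72t_0,\,4t_1\min\{1,r/k\}^{1/4}\}$.
\end{proof}

\section{Analysis of a leave-one-out estimator}\label{sec:cross}

It remains to treat local outliers, and adaptive outliers when $\eta_1$ is large. We estimate $L_{ij}$ from row $i$, column $j$, and a spectral norm estimate of the rest of the matrix.

\subsection{Recovery in spectral norm}

\begin{lemma}\label{lem:project}
Given $M$, $D$ and $\nu_0$ such that $\|M-L_0\|\le D$ for some $\nu_0$-incoherent $L_0$, one can efficiently find a $2\nu_0$-incoherent $X$ with $\|X-L_0\|\le4D$.
\end{lemma}
\begin{proof}
Find $P$ with $0\preceq P\preceq I$, $\max_iP_{ii}\le\nu_0$ and $M^\top(I-P)M\preceq D^2I$. The projector onto the column space of $L_0$ is feasible. Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\Pi\preceq2P$ and $I-\Pi\preceq2(I-P)$. Hence $\Pi_{ii}\le2\nu_0$ and $\|(I-\Pi)M\|\le\sqrt2D$. Construct $\Pi'$ in the same way from $M^\top$, and take $X=\Pi M\Pi'$.
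\end{proof}

\begin{lemma}\label{lem:pilot}
Let $Y_0=L_0+S_0+E$ be square of size at most $n$. Suppose that $L_0$ is $\nu_0$-incoherent, that $S_0$ is supported on a set $\Omega$ with at most $\alpha\le c/\nu_0$ entries per line, and that $\vn{E}{\infty}\le\tau$ and $\|E\|\le\epsilon$. From $Y_0$ and these parameters, one can efficiently compute a $2\nu_0$-incoherent $\tilde L$ with $\|\tilde L-L_0\|\le C(\epsilon+\alpha\tau)$.
\end{lemma}
\begin{proof}
We maintain a $2\nu_0$-incoherent $X$ and a number $D\ge\|X-L_0\|$. Since $\|\P_\Omega L_0\|\le\alpha\vn{L_0}{\infty}\le\alpha\nu_0\|L_0\|$, we have
\begin{equation}\label{eq:start}
\|L_0\|\le2\bigl(\vn{Y_0}{2}+n\tau\bigr).
\end{equation}
So we can start from $X=0$.

Let $\Delta:=L_0-X$. Let $P$ project onto the column space of $L_0$, and $Q$ onto the row space of $X$. Then $\Delta=\Delta_1+\Delta_2$, where $\Delta_1:=P\Delta$ and $\Delta_2:=(I-P)\Delta Q$. The rows of $\Delta_1$ and the columns of $\Delta_2$ have squared norm at most $2\nu_0D^2$.

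Put $R:=(Y_0-X)-\clip_\tau(Y_0-X)$, so that $|R_{ij}|\le|\Delta_{ij}|$ off $\Omega$. By linear programming, find non-negative weights with $w^0_{ij}+w^1_{ij}+w^2_{ij}=1$ and
\[
\|w^0\|_\sharp\le\alpha,\qquad\max_i\sum_jw^1_{ij}R_{ij}^2\le8\nu_0D^2,\qquad\max_j\sum_iw^2_{ij}R_{ij}^2\le8\nu_0D^2 .
\]
Such weights exist: assign $\Omega$ to class $0$, and assign each other entry to class $1$ or $2$ according to whether $\Delta_1$ or $\Delta_2$ is larger there in absolute value.

Round each entry to a class of weight at least $1/3$. This gives a partition $\Gamma_0,\Gamma_1,\Gamma_2$ satisfying the same constraints with the right sides tripled. Set $M:=X+\P_{\Gamma_0^c}(Y_0-X)$ and $\Gamma:=\Omega\cup\Gamma_0$. Then
\[
M-L_0=-\P_\Gamma\Delta+\P_{\Gamma^c}E+\P_{\Omega\setminus\Gamma_0}\clip_\tau(Y_0-X)+\P_{\Omega\cap\Gamma_1}R+\P_{\Omega\cap\Gamma_2}R .
\]
The set $\Gamma$ has at most $4\alpha$ entries per line. By~\eqref{eq:rowcol} and its transpose, the first term and the last two have norm at most $C\sqrt{\alpha\nu_0}\,D$. The remaining two have total norm at most $\epsilon+5\alpha\tau$. Lemma~\ref{lem:project} now gives a new $X$ with error at most $D/2+20(\epsilon+\alpha\tau)$. Logarithmically many rounds suffice.
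\end{proof}

We fix a deterministic version of this algorithm that returns $0$ if any of its programs is infeasible. Its output is then $2\nu_0$-incoherent on every input.

\subsection{Recovery of individual entries}

Fix $(i,j)$, and let a subscript $-$ denote deletion of row $i$ and column $j$. Let $U_-$ be $U$ without its $i$th row $U_i^\top$. Then $U_-^\top U_-\succeq(1-\nu)I$, and the same holds for $V_-$. So $L_-$ is $2\nu$-incoherent. The vectors
\[
u:=U_-(U_-^\top U_-)^{-1}U_i,\qquad v:=V_-(V_-^\top V_-)^{-1}V_j
\]
have norm at most $\sqrt{2\nu}$ and satisfy $L_{ij}=u^\top L_-v$. The remainders of row $i$ and column $j$ of $L$ are $L_-^\top u$ and $L_-v$. Write $z$ and $z'$ for the corresponding parts of $Z$.

Apply Lemma~\ref{lem:pilot} to $Y_-$, with $E=(\P_{\Omega^c}Z)_-$, $\nu_0=2\nu$, $\alpha=9d$ and $\epsilon=3\sqrt n+9d\tau$. On $\cG\cap\cD$, by~\eqref{eq:omega}, we obtain a $4\nu$-incoherent $\tilde L$ with
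\[
\|\tilde L-L_-\|\le D:=C(\sqrt n+d\tau)\le Ct_0 .
\]
Let $\tilde U_t\Sigma_t\tilde V_t^\top$ be the part of its singular value decomposition with singular values above $t$.

\begin{lemma}\label{lem:cross}
Let $t_*\ge t_0$ be given. There is an efficient estimator $\hat L$ with $\vn{\hat L-L}{\infty}\le C\nu t_*$ whenever $\cG\cap\cD$ occurs and
\begin{equation}\label{eq:proj}
\|\tilde V_t^\top z\|_2+\|\tilde U_t^\top z'\|_2\le C\sqrt\nu\,t\qquad\text{for all $(i,j)$ and all $t\ge t_*$.}
\end{equation}
\end{lemma}
\begin{proof}
Suppose we have a matrix $M=L+Z+A$ and a number $t\ge\max\{t_*,\|A\|_\sharp\}$. Let $x$ and $y$ be row $i$ and column $j$ of $M$, without their common entry. Define
\[
\Phi_t(M)_{ij}:=x^\top\tilde V_t\Sigma_t^{-1}\tilde U_t^\top y .
\]
Writing $x=L_-^\top u+z+a$, where $\|a\|_1\le\|A\|_\sharp$, we get
\[
\tilde V_t^\top x=\Sigma_t\tilde U_t^\top u+\xi,\qquad\xi:=\tilde V_t^\top\bigl((L_--\tilde L)^\top u+z+a\bigr).
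\]
The rows of $\tilde V_t$ have norm at most $2\sqrt\nu$, so
\[
\|\xi\|_2\le\sqrt{2\nu}\,D+C\sqrt\nu\,t+2\sqrt\nu\,\|A\|_\sharp\le C\sqrt\nu\,t .
\]
Likewise $\tilde U_t^\top y=\Sigma_t\tilde V_t^\top v+\xi'$ with $\|\xi'\|_2\le C\sqrt\nu\,t$. Therefore
\[
\Phi_t(M)_{ij}-L_{ij}=u^\top(\tilde U_t\Sigma_t\tilde V_t^\top-L_-)v+u^\top\tilde U_t\xi'+\xi^\top\tilde V_t^\top v+\xi^\top\Sigma_t^{-1}\xi' .
\]
Each of the four terms is at most $C\nu t$ in absolute value.

Now suppose $\vn{X-L}{\infty}\le\varepsilon$. Take $M$ from Lemma~\ref{lem:clip} and $t:=t_*+18d(\varepsilon+\tau)$. Since $d\nu\le c$ and $d\tau\le t_*$, the new estimate $\Phi_t(M)$ has entry-wise error at most $\varepsilon/2+C\nu t_*$. Start from $X=0$, with $\varepsilon$ given by~\eqref{eq:start} applied to $Y$, and iterate, keeping the matrices $\tilde L$ fixed.
\end{proof}

We now verify~\eqref{eq:proj} in each model. We use the following standard fact. The projection of a standard Gaussian vector onto an independent subspace of dimension at most $4\kappa$ has norm at most $2\sqrt\kappa+\sqrt{8\log n}$, except with probability $n^{-4}$. By~\eqref{eq:scales}, this bound is at most $C\sqrt\nu\,t_0$.

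\begin{proof}[Proof of Theorem~\ref{thm:local}]
The lower bound is in Lemma~\ref{lem:lower-local}. For local outliers, $Y_-$ is independent of $z$ and $z'$, and hence so is $\tilde L$. Being $4\nu$-incoherent, $\tilde L$ has rank at most $4\kappa$. Apply the fact above to its row and column spaces, which contain the ranges of $\tilde V_t$ and $\tilde U_t$ for every $t$. A union bound over $(i,j)$ gives~\eqref{eq:proj} with $t_*=t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is in Lemma~\ref{lem:lower-adaptive}. For the upper bound, note first that $\eta_0\le C\eta_1$. Indeed, $d\ge\max\{\sqrt\kappa,\log n\}$ gives $\kappa(\kappa+\log n)/n\le2\kappa^{3/2}p$, and $\kappa p\le1$ gives $\kappa p\tau/\eta_1\le p^{1/4}\sqrt\tau\le C$.

If $d\tau<\sqrt n$, then $\eta_1\le(\kappa^3/n)^{1/4}\le c$, and Theorem~\ref{thm:program} applies.

If $d\tau\ge\sqrt n$, then $D\le Cd\tau$. Let $Q$ project onto the row space of $L_-$, which is not random. Except with probability $O(n^{-2})$, we have $\|Qz\|_2\le C\sqrt\nu\,t_0$ for all $(i,j)$. The matrix
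\[
(I-Q)\tilde V_t=(I-Q)(\tilde L-L_-)^\top\tilde U_t\Sigma_t^{-1}
\]
has norm at most $D/t$, and $\|z\|_2\le3\sqrt n$ on $\cG$. So for $t\ge t_0+t_1$, by~\eqref{eq:scales},
\[
\|\tilde V_t^\top z\|_2\le C\sqrt\nu\,t_0+3\sqrt n\,D/t\le C\sqrt\nu\,(t_0+t_1^2/t)\le C\sqrt\nu\,t .
\]
The same argument applies to $z'$. Lemma~\ref{lem:cross} with $t_*=t_0+t_1$ gives error at most $C(\eta_0+\eta_1)\le C\eta_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
The lower bounds are Lemmas~\ref{lem:lower-local} and~\ref{lem:lower-adaptive}. The local upper bound follows from Theorem~\ref{thm:local}, since $\eta_0=O_\kappa(\sqrt{\log n}\,(n^{-1/2}+p))$.

For adaptive outliers, the hypothesis of Theorem~\ref{thm:profile} holds. Fewer than $k$ lines contain at most $(k-1)n$ entries. So if the errors are sorted in decreasing order, the $k$th group of $n$ errors is bounded by $C(\eta_0+\eta_1(r/k)^{1/4})$. For $4\le q<\infty$ this gives
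\[
n^{-2/q}\vn{\check L-L}{q}\le C\eta_0+C\eta_1r^{1/4}n^{-1/q}\Bigl(\sum_{k\le n}k^{-q/4}\Bigr)^{1/q}
\le C\eta_0+C\eta_1(r\log n)^{1/4}n^{-1/q}.
\]
The case $q=\infty$ is $k=1$. For $q<4$, use the bound at $q=4$ together with $n^{-1/4}\sqrt p\le n^{-1/2}+p$.
\end{proof}

\end{document}
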